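# Certifying infima on a smooth variety with three squares modulo polar curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $V\subset\mathbb C^n$ be a smooth equidimensional variety, given by rational equations that generate a radical ideal, and let $f^\star$ be the infimum of a rational polynomial $f$ on $V\cap\mathbb R^n$. Greuet, Guo, Safey El Din and Zhi showed that, in generic coordinates, every $a<f^\star$ has certificates $f-a\equiv S+T(B-f)$ modulo certain polar ideals, with $S$ and $T$ sums of squares. Their theorem does not bound the number of squares.

We prove that, once the ideals are saturated by the critical locus of $f$, two squares in $S$ and one in $T$ always suffice. The total of three is optimal. The same bound holds for the original ideals when the critical locus has dimension at most one. In general, for the original ideals and all but finitely many $a<f^\star$, the least number of squares lies between $\ell$ and $\max(3,\ell)$, where $\ell$ is the level of an explicit part of the critical locus. The squares have real coefficients, and we do not bound their degrees.

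*Key words:* Global constrained optimization, sums of squares, polar varieties, real algebraic curves, Pythagoras number

## 1. Introduction

**Motivation and problem statement.** Let $f,f_1,\dots,f_p\in\mathbb Q[\mathbf X]$, with $\mathbf X=(X_1,\dots,X_n)$, let $V\subset\mathbb C^n$ be the zero set of $f_1,\dots,f_p$, and put
$$f^\star=\inf_{x\in V\cap\mathbb R^n}f(x).$$
The infimum need not be attained. A lower bound $a$ can be proved by a *certificate*
$$f-a\equiv S+T\,(B-f)\pmod J, \tag{1}$$
where $B>f^\star$, $S$ and $T$ are sums of squares in $\mathbb R[\mathbf X]$, and $f$ has infimum $f^\star$ on the real zeros of the ideal $J$.

The *length* of (1) is the total number of squares in $S$ and $T$. In semidefinite programming terms, it is the sum of the ranks of the two Gram matrices. We ask how short a certificate can be.

**Prior works.** Nie et al. (2006) obtained certificates modulo the gradient ideal when the infimum is attained. Schweighofer (2006), Hà and Phạm (2009) and Guo et al. (2010) treated infima that are not attained. Our starting point is Theorem 1.2 of Greuet et al. (2012), which provides certificates (1) on polar varieties of a smooth $V$. Later work addresses exactness (Nie, 2013; Mai, 2022), singular constraints (Mai and Magron, 2023) and bit size (Bender et al., 2025), rather than length.

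General bounds on length depend on the data. The rank bound of Pataki (1998) grows with the order of the relaxation. The Pythagoras number of a real affine curve is finite (Choi et al., 1982), but the bound grows with the degree of the curve, and polar curves can have degree exponential in $n$. Blekherman et al. (2019) give sharp bounds on varieties of minimal degree.

On curves, Scheiderer (2003) and Plaumann (2010) decide when nonnegative functions are sums of squares. If denominators are allowed, two squares suffice on an irreducible curve (Witt, 1934). We know of no earlier absolute bound for the certificates (1) on polar curves, which have no denominators.

**Basic definitions, assumptions and notations.** We say that $\mathbf F=(f_1,\dots,f_p)$ satisfies assumption $\mathbf R$ if $\langle\mathbf F\rangle$ is radical and $V$ is smooth and equidimensional of dimension $d\ge1$. We then write $\operatorname{Crit}\subset V$ for the complex critical locus of $f|_V$. By Sard's theorem, $f(\operatorname{Crit})$ is finite. For $\mathbf A\in GL_n(\mathbb Q)$, put $g^{\mathbf A}=g(\mathbf{AX})$ and $V^{\mathbf A}=V(\mathbf F^{\mathbf A})$.

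The *level* of a ring is the least number of squares with sum $-1$. The zero ring has level $0$.

**Notations 1.1.**

- For $0\le i\le d$, the family $\mathsf M_i^{\mathbf A}$ of Greuet et al. consists of $\mathbf F^{\mathbf A}$, the variables $X_1,\dots,X_{i-1}$ and, if $i<d$, the minors of size $n-d+1$ of the Jacobian matrix of $(\mathbf F^{\mathbf A},f^{\mathbf A})$ with respect to $X_{i+1},\dots,X_n$. Thus $V(\mathsf M_0^{\mathbf A})=\mathbf A^{-1}\operatorname{Crit}$.
- In $\mathbb R[\mathbf X]$, put
$$I^{\mathbf A}=\bigcap_{i=0}^d\langle\mathsf M_i^{\mathbf A}\rangle,\qquad J^{\mathbf A}=\big(I^{\mathbf A}:\langle\mathsf M_0^{\mathbf A}\rangle^\infty\big)\cap\mathfrak e .$$
Here $\mathfrak e$ is any ideal whose zero set is a finite subset of $V^{\mathbf A}$ meeting each connected component of $V^{\mathbf A}\cap\mathbb R^n$ on which $f^{\mathbf A}$ is constant. If there is no such component, one can take $\mathfrak e=\langle1\rangle$.
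- Let $W\subset\mathbb C^n$ be an algebraic set defined over $\mathbb R$, with $f$ constant on each irreducible component of dimension at least two. Suppose that $f>a$ on $W\cap\mathbb R^n$. Let $Z_a(W)$ be the union of the components of dimension at least two on which the value of $f$ is real and at most $a$. It has no real point, so its real coordinate ring has finite level $\ell(W,a)$ by the real Nullstellensatz. Put
$$r(W,a)=\begin{cases}\max(3,\ \ell(W,a))&\text{if }a\notin f(Z_a(W)),\\ \max(3,\ \ell(W,a)+1)&\text{otherwise.}\end{cases}$$
The second case occurs for finitely many $a$.

**Statement of the main results.** Greuet et al. prove the following under $\mathbf R$, for generic $\mathbf A$ and $B\in f(V\cap\mathbb R^n)$. Certificates modulo all the ideals $\langle\mathsf M_i^{\mathbf A}\rangle$ exist if $a<f^\star$, and only if $a\le f^\star$. Part (a) below strengthens their existence statement, with the same ideals.

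**Theorem 1.2.** *Let $\mathbf F$ satisfy $\mathbf R$ and let $f\in\mathbb Q[\mathbf X]$. There is a non-empty Zariski open set $\mathscr O\subset GL_n(\mathbb C)$ such that the following holds for all $\mathbf A\in\mathscr O\cap GL_n(\mathbb Q)$ and all real numbers $a<B$ with $f>a$ on $V\cap\mathbb R^n$.*

*(a) With $r=r(\operatorname{Crit},a)$, there are $s_1,\dots,s_r\in\mathbb R[\mathbf X]$ such that*
$$f^{\mathbf A}-a\equiv s_1^2+s_2^2+(s_3^2+\dots+s_r^2)(B-f^{\mathbf A})\pmod{\langle\mathsf M_i^{\mathbf A}\rangle}$$
*simultaneously for $0\le i\le d$. If $\dim\operatorname{Crit}\le1$, then $r=3$.*

*(b) If $a\notin f(Z_a(\operatorname{Crit}))$, every certificate modulo $\langle\mathsf M_0^{\mathbf A}\rangle$ or $\langle\mathsf M_1^{\mathbf A}\rangle$ has length at least $\ell(\operatorname{Crit},a)$.*

*(c) Whatever the critical locus, there are $s_1,s_2,s_3\in\mathbb R[\mathbf X]$ such that*
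$$f^{\mathbf A}-a\equiv s_1^2+s_2^2+s_3^2\,(B-f^{\mathbf A})\pmod{J^{\mathbf A}}.\tag{2}$$

*Conversely, for such $\mathbf A$, any real $a$ and any $B>f^\star$, an identity (2) implies $a\le f^\star$.*

By (b), apart from finitely many values of $a$, the length in (a) is the exact minimum whenever it exceeds three. The level of a finitely generated $\mathbb R$-algebra without real points is bounded in terms of its dimension (Mahé, 1990). Hence $r$ is always bounded in terms of $d$ alone.

The theorem follows from the next two statements. The first one needs no smoothness, radicality or genericity.

**Proposition 1.3.** *Let $J\subset\mathbb R[\mathbf X]$ be an ideal with complex zero set $W$. Let $f\in\mathbb R[\mathbf X]$ be constant on each irreducible component of $W$ of dimension at least two. Let $a<B$, with $f>a$ on $W\cap\mathbb R^n$, and put $r=r(W,a)$. Then there are $s_1,\dots,s_r\in\mathbb R[\mathbf X]$ with*
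$$f-a\equiv s_1^2+s_2^2+(s_3^2+\dots+s_r^2)(B-f)\pmod J.$$
*In particular, three squares suffice modulo any ideal of dimension at most one.*

**Lemma 1.4.** *Under $\mathbf R$, for $\mathbf A$ in a non-empty Zariski open set, $V(I^{\mathbf A})\setminus V(\mathsf M_0^{\mathbf A})$ has dimension at most one.*

*Proof of Theorem 1.2.* We use Proposition 1.3(1) of Greuet et al. (2012): for $\mathbf A$ in a non-empty Zariski open set, all but finitely many elements of $f(V\cap\mathbb R^n)$ are values of $f^{\mathbf A}$ on $V(I^{\mathbf A})\cap\mathbb R^n$. Let $\mathscr O$ be the intersection of that open set with the one in Lemma 1.4.

By the lemma, $V(I^{\mathbf A})$ and $V(\mathsf M_0^{\mathbf A})$ have the same components of dimension at least two. So Proposition 1.3, applied to $I^{\mathbf A}$, gives (a). The set $V(J^{\mathbf A})\subset V^{\mathbf A}$ has dimension at most one, so the same proposition gives (c).

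For (b), both $V(\mathsf M_0^{\mathbf A})$ and $V(\mathsf M_1^{\mathbf A})$ contain $\mathbf A^{-1}Z_a(\operatorname{Crit})$. The coordinate ring of this set is a product of rings, in each of which $f^{\mathbf A}$ is a constant $c<a$. In such a factor the certificate reads $c-a=S+T(B-c)$. Dividing by $a-c$ expresses $-1$ with the same number of squares. This holds in every factor, hence in the product.

Finally, suppose that (2) holds with $B>f^\star$. Then every value $t<B$ of $f^{\mathbf A}$ on $V(J^{\mathbf A})\cap\mathbb R^n$ satisfies $t\ge a$. Let $x\in V\cap\mathbb R^n$ with $f(x)<B$. If $f$ is constant on the connected component of $x$, then $f(x)$ is such a value, by the choice of $\mathfrak e$. Otherwise $f(x)$ lies in a nontrivial interval contained in $f(V\cap\mathbb R^n)$. All but finitely many points of this interval are non-critical values attained on $V(I^{\mathbf A})\cap\mathbb R^n$, hence on $V(J^{\mathbf A})\cap\mathbb R^n$. In both cases $f(x)\ge a$. Therefore $f^\star\ge a$. □

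**Computational aspects of the contribution.** For each $a<f^\star$, the semidefinite programs of Greuet et al. have, at a high enough order, a feasible point of value $a$ with Gram matrices of ranks at most $2$ and $r-2$. After saturation, a factorization with three columns, in the manner of Burer and Monteiro (2003), loses nothing in the limit.

**Proposition 1.5.** *Assume $\mathbf R$, let $\mathbf A$ be as in Theorem 1.2, and let $f^\star$ be finite and $B>f^\star$. Let $f^{(k)}$ be the supremum of the $a$ for which (2) holds with $\deg s_j\le k$. Then $(f^{(k)})$ is nondecreasing and tends to $f^\star$.*

The number three in Theorem 1.2 cannot be lowered.

**Proposition 1.6.** *Let $V$ be the curve $y^2=x^3+x$ and let $f=x$, so that $f^\star=0$. Fix $B>0$. For all but countably many $a<0$, every certificate (1) on $V$ has length at least three.*

**Structure of the paper.** Section 2 derives Proposition 1.3 from a lifting lemma on smooth curves. Section 3 proves Lemma 1.4 and the lifting lemma. Section 4 proves Propositions 1.5 and 1.6 and gives examples.

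## 2. Proof of Proposition 1.3

### 2.1. Auxiliary results

For $r\ge3$ and an element $h$ of an $\mathbb R$-algebra $R$, write
$$\Phi_h(s)=s_1^2+s_2^2+h\,(s_3^2+\dots+s_r^2),\qquad s\in R^r.$$
A solution of $\Phi_h(s)=g$ is *regular* if $s_1,s_2,hs_3,\dots,hs_r$ generate the unit ideal. When $R$ is finitely generated, this means that they have no common complex zero.

**Lemma 2.1.** *If $\mathfrak r\subset R$ is a nilpotent ideal, every regular solution in $R/\mathfrak r$ lifts to a regular solution in $R$.*

*Proof.* Take any lift $s$ and put $e=\Phi_h(s)-g\in\mathfrak r$. There are $c_j\in R$ with $\sum_jc_j\,\partial_j\Phi_h(s)=1$. Replacing $s$ by $s-ec$ replaces $e$ by $e^2\Phi_h(c)$. After finitely many steps the error is zero. □

By a *smooth curve* $C$ we mean a smooth affine curve over $\mathbb R$ that is irreducible over $\mathbb R$. Its *points at infinity* are the complex points of its smooth projective model that lie outside $C$. Such a point $P$ is *admissible* for $h\in\mathbb R[C]$ if either $P$ is non-real, or $P$ is real and $h<0$ at all points of $C(\mathbb R)$ near $P$.

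### 2.2. The lifting lemma and proof of Proposition 1.3

The following lemma is proved in Section 3.2.

**Lemma 2.2.** *Let $C$ be a smooth curve and let $g,h\in\mathbb R[C]$, with $h\ne0$. Suppose that $g$ is nonnegative on $C(\mathbb R)$, with finitely many zeros there, and that some point at infinity is admissible for $h$. Let $\mathfrak a\subset\mathbb R[C]$ be a nonzero ideal, let $r\ge3$, and let $s\in\mathbb R[C]^r$ satisfy:*

1. *$\Phi_h(s)\equiv g\pmod{\mathfrak a}$;*
2. *$s_1^2+s_2^2$ is invertible modulo $\mathfrak a$;*
3. *$s_3,\dots,s_r$ vanish at the real zeros of $\mathfrak a$.*

*Then there is $s'\equiv s\pmod{\mathfrak a}$ with $\Phi_h(s')=g$, such that every common complex zero of $s_1'$ and $s_2'$ is a real zero of $g$.*

We now prove Proposition 1.3. Gluing sums of squares along a finite set is also used by Scheiderer (2003) and Plaumann (2010). Lemma 2.2 lets us do it without adding squares.

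Put $g=f-a$ and $h=B-f$. By Lemma 2.1, it is enough to find a regular solution of $\Phi_h(s)=g$ in $\mathbb R[W]=\mathbb R[\mathbf X]/\sqrt J$.

*Decomposition of $W$.* Let $\Gamma$ be the union of the one-dimensional components of $W$ on which $f$ is either non-constant or a real constant at most $a$. Let $Z$ be the union of the other components, and put $Z'=Z\cup\operatorname{Sing}\Gamma$. These sets are defined over $\mathbb R$. Both $f(Z')$ and $Z'\cap\Gamma$ are finite.

Let $\widetilde R$ be the normalization of $\mathbb R[\Gamma]$. It is a finite product of rings $\mathbb R[C]$ of smooth curves, and $\mathbb R[W]$ embeds in $\mathbb R[Z]\times\widetilde R$. Let $\mathfrak c\subset\widetilde R$ be the product of the conductor of $\mathbb R[\Gamma]$ with the image of the ideal of $Z$. Then $\{0\}\times\mathfrak c$ is contained in $\mathbb R[W]$. It is an ideal of $\mathbb R[W]$ with zero set $Z'$, and we denote it by $\mathfrak c$ too.

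*A solution on $Z'$.* Split $Z'$ according to the values of $f$, and split off its isolated points. This writes $\mathbb R[Z']$ as a product of factors of three kinds.

(i) The function $f$ is a real constant $c>a$. Take $s=(\sqrt{c-a},0,\dots,0)$. All real points of $Z'$ belong to factors of this kind.

(ii) The factor is a $\mathbb C$-algebra in which $f$ is a complex constant. This covers non-real values of $f$ and isolated pairs of conjugate points. The constants $g$ and $h$ are not both zero. Choose $s_3\in\{0,1\}$ with $g-hs_3^2\ne0$, let $s_1$ be a square root of this number, and set the other entries to zero.

(iii) The factor is the ring of $Z_a(W)\cap\{f=c\}$, with $c\le a$. Write $-1=b_1^2+\dots+b_\ell^2$ in it, where $\ell=\ell(W,a)$. Define a vector with $r$ entries by
$$v=\sqrt{a-c}\,(b_1,\dots,b_\ell,0,\dots,0)\ \text{ if }c<a,\qquad v=(1,b_1,\dots,b_\ell,0,\dots,0)\ \text{ if }c=a.$$
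Then $\sum v_j^2=g$, and $v$ vanishes at no complex point. Since $r\ge3$, a nonzero vector of $\mathbb C^r$ has two coordinates whose squares have nonzero sum. So, after applying a generic element of $SO_r(\mathbb R)$, we may assume that $v_1^2+v_2^2$ is nonzero at the finitely many points of this factor that lie on $\Gamma$. Take $s_1=v_1$, $s_2=v_2$ and $s_j=v_j/\sqrt{B-c}$ for $j\ge3$.

We obtain a regular solution in $\mathbb R[Z']$. Lift it to $\mathbb R[W]/\mathfrak c$ by Lemma 2.1, and choose a representative $s\in\mathbb R[W]^r$. By construction, $s_1^2+s_2^2$ has no zero on $Z'\cap\Gamma$, and $s_3,\dots,s_r$ vanish at the real points of $Z'$.

*Correction on $\Gamma$.* Consider a factor $\mathbb R[C]$ of $\widetilde R$. In it, $h\ne0$ and $g>0$ on $C(\mathbb R)$.

If $f$ is non-constant on $C$, it has a pole $P$ at infinity. If $P$ is real, then $f\to+\infty$ on both sides of $P$, because $f>a$. So $P$ is admissible, whether it is real or not. If $f$ is a real constant at most $a$, then $C(\mathbb R)$ is empty, and every point at infinity is non-real.

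Thus Lemma 2.2 applies in each factor, with $\mathfrak a$ the corresponding component of $\mathfrak c$. It changes the entries of $s$ by elements of $\mathfrak c$. The new entries therefore lie in $\mathbb R[W]$ and are unchanged on $Z$. They solve the equation on $\Gamma$, where the first two have no common zero. This is a regular solution in $\mathbb R[W]$. □

**Remark 2.3.** If each curve $C$ above has a non-real point at infinity, the proof applies with $h=1$, and the truncation by $B-f$ disappears.

Lemma 2.2 with $h=1$ and $\mathfrak a=\langle1\rangle$ also shows that *on a smooth curve with a non-real point at infinity, every nonnegative polynomial function is a sum of three squares*. That it is a sum of squares is due to Scheiderer (2003).

## 3. Genericity and lifting properties

### 3.1. Proof of Lemma 1.4

Greuet and Safey El Din (2014) also remove the critical locus to obtain curves. We include a dimension count for completeness.

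Work in the original coordinates, and let $\lambda_1,\dots,\lambda_n$ be the rows of $\mathbf A^{-1}$, seen as linear forms. Fix $x\in V\setminus\operatorname{Crit}$ with $x\neq0$. The kernel $T_x$ of the Jacobian matrix of $(\mathbf F,f)$ at $x$ has dimension $d-1$.

For $1\le i<d$, the point $\mathbf A^{-1}x$ lies in $V(\mathsf M_i^{\mathbf A})$ exactly when $\lambda_1(x)=\dots=\lambda_{i-1}(x)=0$ and $\lambda_1,\dots,\lambda_i$ are linearly dependent on $T_x$. The first condition has codimension $i-1$ in the space of matrices. We claim that the second imposes at least $d-i$ further conditions.

If $x\notin T_x$, this is the codimension of the $i\times(d-1)$ matrices of rank less than $i$. If $x\in T_x$, one of the following must hold.

- The forms $\lambda_1,\dots,\lambda_{i-1}$ are dependent on $T_x/\mathbb Cx$. This is impossible for $i=1$, and has codimension $d-i$ otherwise.
- We have $\lambda_i(x)=0$, and $\lambda_1,\dots,\lambda_i$ are dependent on $T_x/\mathbb Cx$. This has codimension $1+(d-1-i)$.

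So the total codimension is at least $d-1$. This is also true for $i=d$, where only the first condition occurs. The pairs $(x,\mathbf A)$ in question thus form a set of dimension at most $n^2+1$. Its fibre over a generic $\mathbf A$ has dimension at most one, and adding the point $x=0$ does not change this. □

### 3.2. Proof of Lemma 2.2

The lemma is an analogue, over real curves, of the strong approximation theorem of Eichler and Kneser for indefinite quadratic forms. Approximation by rational solutions over real curves is studied by Benoist and Wittenberg (2021). Here no poles are allowed on $C$.

As in the Fejér–Riesz factorization, a positive function is a sum of two squares when a suitable half of its divisor is principal. We perturb $s_3$ so as to create many new zeros near the admissible point. We then move these zeros until the obstruction vanishes. The motion is controlled by the residue pairing between polar parts and differentials, as in Krichever (1977).

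Let $\mathcal X$ be the Riemann surface of complex points of the smooth projective model of $C$. It is connected, or it has two components exchanged by the conjugation $x\mapsto\bar x$. Functions and differentials defined over $\mathbb R$ are called *real*. For a meromorphic function $u$, put $u^*(x)=\overline{u(\bar x)}$. Let $P$ be an admissible point. Let $\Pi$ be the set $\{P,\bar P\}$, which has one or two elements and is also viewed as a reduced divisor.

We use two classical theorems.

**(W)** (Witt, 1934.) An element of $\mathbb R(C)$ that is nonnegative at every real point where it is defined is a sum of two squares in $\mathbb R(C)$.

**(A)** (Abel's theorem with a modulus; Serre, 1988, Chapter V.) Let $\mathfrak m$ be an effective divisor on $\mathcal X$, and let $\gamma$ be an integral $1$-chain avoiding its support. Suppose that $\int_\gamma\omega=0$ for every meromorphic differential $\omega$ with poles bounded by $\mathfrak m$. Then $\partial\gamma=\operatorname{div}u$ for a meromorphic function $u\equiv1\pmod{\mathfrak m}$.

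We may assume that $\mathfrak a$ is proper. Otherwise, replace it by the maximal ideal of a non-real point where $h\ne0$. The residue field is $\mathbb C$, so some $s$ satisfies conditions 1–3 for this ideal. Let $\mathfrak m$ be the divisor of $\mathfrak a$ on $\mathcal X$. Its support $|\mathfrak m|$ is stable under conjugation and meets every component of $\mathcal X$.

**Step 1: making $s_3,\dots,s_r$ small.** Let $R_\Pi\subset\mathbb R[C]$ be the ring of real functions with poles only in $\Pi$. It is the ring of an affine curve containing $C$ as an open subset, so it maps onto $\mathbb R[C]/\mathfrak a$. Let $K$ be the closure in $\mathcal X$ of $\{x\in C(\mathbb R):h(x)\ge0\}$. It is compact and, by admissibility, disjoint from $\Pi$.

If $K$ is empty, put $e=1$. Otherwise $g\ne0$, and $g$ is nonzero at the real points of $|\mathfrak m|$ by conditions 1–3. The Chinese remainder theorem then gives $e\in R_\Pi$ such that $e\equiv1\pmod{\mathfrak a}$ and $he^2/g$ has no pole on $K$.

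By the Stone–Weierstrass theorem, $\mathfrak a\cap R_\Pi$ is uniformly dense in the space of continuous functions on $K$ that vanish on $K\cap|\mathfrak m|$. By condition 3, we can therefore choose $\tau_j\in R_\Pi$, for $j\ge3$, congruent to $s_j$ and arbitrarily small on $K$. Take them so small that
$$w_0:=g-h\sum_{j\ge3}(e\tau_j)^2\ \ge\ g/2\quad\text{on }C(\mathbb R).$$
Outside $K$ this inequality is automatic, since $h<0$ there.

Set $s_j'=e\tau_j$ for $j\ge4$, and put
$$g_0=g-h\sum_{j\ge4}s_j'^2,\qquad t_0=e\tau_3 .$$
We may add to $\tau_3$ a small multiple of an element of $\mathfrak a\cap R_\Pi$ with a pole of high order at $P$. So we can also assume that $t_0\neq0$ and that
$$\kappa:=\frac{g_0}{ht_0^2}\quad\text{vanishes at }P.$$
The function $w_0=g_0-ht_0^2$ is congruent to $s_1^2+s_2^2$, so it is invertible modulo $\mathfrak a$.

**Step 2: a solution with denominators.** By (W), the conic $x_1^2+x_2^2=w_0$ has a point over $\mathbb R(C)$. It is therefore rational and satisfies weak approximation. By Hensel's lemma, the class of $(s_1,s_2)$ modulo $\mathfrak a$ lifts to a point of the conic over the completed local ring at each zero of $\mathfrak a$. Approximating these points gives a meromorphic function $u_0$ with
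$$u_0u_0^*=w_0,\qquad u_0\equiv s_1+\mathrm is_2\pmod{\mathfrak m}.$$
It has no zero or pole in $|\mathfrak m|$. At a real point of $C$, its order is half that of $w_0$.

From each pair of conjugate non-real points of $C$, choose one point $x$ in the component of $\mathcal X$ that contains $P$. Form the finite sum
$$G=\sum_x\operatorname{ord}_{\bar x}(u_0)\,(x-P),$$
and put $E_0=\operatorname{div}u_0+G-\bar G$. Then $G=\partial\gamma_0$ for a chain $\gamma_0$ avoiding $|\mathfrak m|$.

The divisor $E_0$ has multiplicity $\operatorname{ord}_xw_0$ at each chosen $x$, and multiplicity $0$ at $\bar x$. So its restriction to $C$ is effective, is supported on zeros of $w_0$, and meets its conjugate only at real zeros of $w_0$. These are zeros of $g$.

**Step 3: a family of perturbations.** Let $\omega=(\omega_1,\dots,\omega_\delta)$ be a basis of the real differentials with poles bounded by $\mathfrak m$. It is also a $\mathbb C$-basis of the complex ones. Let $\xi$ be a local coordinate at $P$, commuting with conjugation if $P$ is real. Laurent coefficients at $P$ are taken in $\mathbb R$ if $P$ is real, and in $\mathbb C$ otherwise.

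Choose $m\ge2$ so large that no nonzero real combination of the $\omega_j$ vanishes to order at least $m-1$ at $P$. Then the $\mathbb R$-linear map
$$\psi\longmapsto\operatorname{Re}\operatorname{Res}_P(\psi\,\omega)\in\mathbb R^\delta$$
is surjective on the polar parts $\psi$ of order less than $m$. Indeed, a linear form annihilating its image would give such a combination. Let $U$ be the closed unit ball of $\mathbb R^\delta$. We obtain polar parts $\psi_b=\xi^{-m}+\cdots$, depending affinely on $b\in U$, with
$$\operatorname{Re}\operatorname{Res}_P(\psi_b\,\omega)=b.$$

Let $\mathfrak n$ be the sum of $\mathfrak m$ and the polar divisor of $1/(1-\kappa)$. It is disjoint from $\Pi$. Fix a large multiple $q$ of $2m$. By Riemann–Roch, the real functions $y$ with $\operatorname{div}y\ge\mathfrak n-q\Pi$ realize all values of the $m$ coefficients of $\xi^{-q},\dots,\xi^{-q+m-1}$ at $P$. A linear right inverse gives such functions $y_b$, continuous in $b$, with
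$$y_b=\psi_b^{\,q/m}\,(1+O(\xi^m)).$$
Write $y_b=z_b^{-q}$, where $z_b=\xi+O(\xi^2)$. Then $z_b^{-m}-\psi_b$ is holomorphic at $P$.

Since $U$ is compact, there is a closed coordinate disc $\Delta$ centred at $P$ with the following properties.

- Every $z_b$ is holomorphic and injective near $\Delta$, and $z_b(\Delta)$ contains a disc about $0$ of radius $\rho>0$ independent of $b$.
- We have $|\kappa|<1/4$ on $\Delta$.
- The set $\Delta\setminus\{P\}$ lies in $C$, and contains no zero of $w_0$ and no point of $|\mathfrak m|$.
- The disc $\Delta$ equals $\bar\Delta$ if $P$ is real, and is disjoint from $\bar\Delta$ otherwise.

On $\bar\Delta$ we use the conjugate coordinate, also denoted by $z_b$. Let $\mathcal X'$ be the complement in $\mathcal X$ of the interior of $\Delta\cup\bar\Delta$.

Let $\alpha$ be the primitive of $\omega$ on $\Delta\cup\bar\Delta$ that vanishes on $\Pi$. On $\Delta$, write $\alpha=\sum_{j\ge1}\alpha_j(b)z_b^j$. On $\bar\Delta$ the coefficients are conjugated. We have $m\,\alpha_m(b)=\operatorname{Res}_P(z_b^{-m}\omega)$, so $m\operatorname{Re}\alpha_m(b)=b$.

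Cauchy's estimates give $|\alpha_j(b)|=O(\rho^{-j})$, uniformly in $b$. So we can fix $0<\varepsilon<\rho/2$ such that, for all $b\in U$, we have $|\varepsilon^qy_b|\le1/2$ on $\mathcal X'$ and
$$\big|\,m\varepsilon^{-m}\operatorname{Re}\Lambda(b)-b\,\big|\le\tfrac12,\qquad\text{where }\ \Lambda(b)=\sum_{l\ge1\text{ odd}}\frac{\alpha_{lm}(b)\,\varepsilon^{lm}}{l}.\tag{3}$$
Put $y=\varepsilon^qy_b$ and $z=z_b/\varepsilon$, so that $y=z^{-q}$ on the discs.

For a large integer $\nu$, define
$$N=q\nu,\qquad t=t_0(1+y^\nu),\qquad w=g_0-ht^2 .$$
Then $t\in\mathbb R[C]$ and $t\equiv s_3\pmod{\mathfrak a}$. Moreover
$$\theta:=\frac w{w_0}=\frac{(1+y^\nu)^2-\kappa}{1-\kappa}=1+\frac{y}{1-\kappa}\;y^{\nu-1}(2+y^\nu).\tag{4}$$
Since $w\equiv w_0$ and $w_0$ is invertible modulo $\mathfrak a$, we have $\theta\equiv1\pmod{\mathfrak m}$. From now on, only $\nu$ and $b$ vary.

**Step 4: the zeros of $\theta$.** By the choice of $\mathfrak n$, the function $y/(1-\kappa)$ is bounded on $\mathcal X'$, uniformly in $b$. So (4) gives $|\theta-1|<1/2$ on $\mathcal X'$ for large $\nu$ and all $b$.

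In each disc, the only pole of $\theta$ is the centre, where it has order $2N$. The set $\{|1+z^{-N}|<1/2\}$ is a disjoint union of $N$ domains $D_\zeta$, one around each root $\zeta$ of $\zeta^N=-1$. Each has diameter $O(1/N)$ and is mapped biholomorphically onto a disc by $1+z^{-N}$. Since $|\kappa|<1/4$, Rouché's theorem shows that $\theta$ has exactly two zeros in each $D_\zeta$, counted with multiplicity. It has no other zeros.

Because $2m$ divides $N$, no $\zeta^m$ is real. Let $H$ be the divisor of those zeros of $\theta$, in $\Delta\cup\bar\Delta$, that lie in a domain $D_\zeta$ with $\operatorname{Im}\zeta^m>0$. It has degree $N$ in each disc. Conjugation changes $\zeta$ into $\bar\zeta$. So $H$ and $\bar H$ have disjoint supports, and
$$\operatorname{div}\theta=(H-N\Pi)+(\bar H-N\Pi).\tag{5}$$

Let $\gamma_H$ be a chain inside the discs with boundary $H-N\Pi$, and put
$$\sigma_\nu(b)=\int_{\gamma_H}\omega=\sum_{x\in H}\alpha(x)\in\mathbb C^\delta .$$
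This is continuous in $b$, since the contribution of $D_\zeta$ is the integral of $\alpha\,d\theta/(2\pi\mathrm i\,\theta)$ along its boundary.

**Step 5: cancelling the obstruction.** We first show that $\operatorname{Re}\sigma_\nu(b)=0$. The principal logarithm of $\theta$ is holomorphic on $\mathcal X'$ and vanishes modulo $\mathfrak m$. So $(\log\theta)\,\omega$ is holomorphic there, and its integral over $\partial\mathcal X'$ is zero. Integration by parts shows that $\alpha\,d\theta/\theta$ also has integral zero over $\partial\mathcal X'$. Since $\alpha$ vanishes on $\Pi$, the residue theorem in the discs gives
$$0=\sum_{x\in H+\bar H}\alpha(x)=2\operatorname{Re}\sigma_\nu(b).$$

Next we estimate the imaginary part. Moving each zero in $D_\zeta$ to the point $z=\zeta$ changes $\sigma_\nu(b)$ by $O(1)$ in total. The resulting sum is a Riemann sum. For $j\ge1$,
$$\int_{\{0\le\varphi\le2\pi,\ \sin m\varphi>0\}}e^{\mathrm ij\varphi}\,d\varphi=\begin{cases}2\mathrm i/l&\text{if }j=lm\text{ with }l\text{ odd},\\0&\text{otherwise.}\end{cases}$$
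So the contribution of $\Delta$ to $\sigma_\nu(b)$ is
$$\frac N\pi\int_{\{\sin m\varphi>0\}}\sum_j\alpha_j(b)\,\varepsilon^je^{\mathrm ij\varphi}\,d\varphi+O(1)=\frac{2\mathrm iN}{\pi}\Lambda(b)+O(1).$$
If $P$ is non-real, $\bar\Delta$ contributes the same expression with $\overline{\Lambda(b)}$ in place of $\Lambda(b)$. In both cases,
$$\operatorname{Im}\sigma_\nu(b)=\frac{2N\deg\Pi}{\pi}\operatorname{Re}\Lambda(b)+O(1),\tag{6}$$
where the error is bounded independently of $\nu$ and $b$.

Define a continuous map $U\to\mathbb R^\delta$ by
$$\Psi_\nu(b)=\frac{\pi m\,\varepsilon^{-m}}{2N\deg\Pi}\Big(\operatorname{Im}\sigma_\nu(b)+2\operatorname{Im}\int_{\gamma_0}\omega\Big).$$
By (3) and (6), we have $|b-\Psi_\nu(b)|\le1$ on $U$ for large $\nu$. Brouwer's fixed point theorem, applied to $b\mapsto b-\Psi_\nu(b)$, gives $b\in U$ with $\Psi_\nu(b)=0$. Fix these $\nu$ and $b$.

Since $\omega$ is real, its integral over $\gamma_0-\bar\gamma_0$ is $2\mathrm i\operatorname{Im}\int_{\gamma_0}\omega$. Therefore
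$$\int_{\gamma_H+\gamma_0-\bar\gamma_0}\omega=0 .$$

**Step 6: conclusion.** By (A), there is a function $u_1\equiv1\pmod{\mathfrak m}$ with divisor $H-N\Pi+G-\bar G$. By (5), the quotient $u_1u_1^*/\theta$ is constant on each component of $\mathcal X$. It equals $1$ on $|\mathfrak m|$, so $u_1u_1^*=\theta$.

The function $u=u_0u_1$ thus satisfies
$$uu^*=g_0-ht^2,\qquad u\equiv s_1+\mathrm is_2\pmod{\mathfrak m},\qquad\operatorname{div}u=E_0+H-N\Pi .$$
In particular, it has no pole on $C$. Put
$$s_1'=\frac{u+u^*}2,\qquad s_2'=\frac{u-u^*}{2\mathrm i},\qquad s_3'=t.$$
Then $s'\in\mathbb R[C]^r$, $s'\equiv s\pmod{\mathfrak a}$ and $\Phi_h(s')=g$.

A common zero of $s_1'$ and $s_2'$ is a common zero of $u$ and $u^*$. The divisors $H$ and $\bar H$ are disjoint from each other and from the zeros of $w_0$. By Step 2, such a point is therefore a real zero of $g$. □

## 4. Computational aspects of Theorem 1.2

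### 4.1. Proof of Proposition 1.5

The feasible sets grow with $k$. The last assertion of Theorem 1.2 gives $f^{(k)}\le f^\star$. By Theorem 1.2(c), each $a<f^\star$ is feasible for large $k$. □

The problem defining $f^{(k)}$ is not a convex program, and our proof gives no rate of convergence.

### 4.2. Proof of Proposition 1.6

Here $d=1$ and $\mathsf M_1^{\mathbf A}=\mathbf F^{\mathbf A}$. So, for every $\mathbf A$, the certificates in Theorem 1.2(a) and (c) give identities on the whole curve. Suppose that $a<0$ has a certificate of length at most two.

Evaluation at a real point with $x>B$ shows that $S\ne0$. Also $T\ne0$, by an argument of the kind used by Scheiderer (2000). The curve has one point at infinity, which is real, and $x-a$ has a pole of order two there. If $x-a$ were a sum of squares, their leading terms could not cancel. Each squared function would have at most a simple pole, and would be constant because the genus is one.

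Hence $x-a=s^2+t^2(B-x)$ for some $s,t\in\mathbb R[V]$. On the smooth double cover $Y$ of $V$ given by $z^2=x-B$, this reads
$$(s+tz)(s-tz)=x-a .$$
The function $x-a$ has four simple zeros $(a,\pm y_0,\pm z_0)$ on $Y$, where $y_0$ and $z_0$ are purely imaginary. The function $s+tz$ vanishes at exactly one point of each pair exchanged by $z\mapsto-z$. Since it is real, we may choose the signs so that its zeros are $(a,y_0,z_0)$ and $(a,-y_0,-z_0)$.

The quotient of $Y$ by $(y,z)\mapsto(-y,-z)$ is the genus one curve
$$E:\ v^2=(x^3+x)(x-B),\qquad v=yz .$$
It has two points at infinity, $\infty_+$ and $\infty_-$. The norm of $s+tz$ is regular on the affine curve $E$. Its only zero there is a double zero at $Q=(a,y_0z_0)$. So $2Q$ is linearly equivalent to $j\,\infty_++(2-j)\,\infty_-$ for some integer $j$.

For each $j$, exactly four points of the projective curve satisfy this relation. Hence only countably many values of $a$ are possible. □

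### 4.3. Examples

**Example 4.1.** On the curve of Proposition 1.6, with $B=1$, direct expansion gives
$$x+\tfrac54\equiv y^2+\big(x-\tfrac12\big)^2+(x+1)^2(1-x)\pmod{y^2-x^3-x}.$$
By Theorem 1.2, an identity of the same shape exists with any positive number in place of $5/4$.

**Example 4.2.** Let $n\ge3$, $V=\mathbb C^n$ and $f=(1+X_1^2+\dots+X_n^2)^2$, so that $f^\star=1$. The critical locus consists of the origin and the quadric $1+\sum X_i^2=0$, on which $f=0$. The real coordinate ring of this quadric has level $n$ (Dai et al., 1980).

Take $0<a<1<B$ and a generic $\mathbf A$. By Theorem 1.2(a) and (b), the shortest certificate modulo $\langle\mathsf M_1^{\mathbf A}\rangle$ has length exactly $n$. Modulo $J^{\mathbf A}$, three squares suffice. So the saturation in Theorem 1.2(c) cannot be omitted.

## References

Bender, M. R., Kozhasov, K., Tsigaridas, E., Zhu, C., 2025. Certificates for nonnegativity of multivariate integer polynomials under perturbations. arXiv:2512.09808.

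Benoist, O., Wittenberg, O., 2021. The tight approximation property. J. Reine Angew. Math. 776, 151–200.

Blekherman, G., Plaumann, D., Sinn, R., Vinzant, C., 2019. Low-rank sum-of-squares representations on varieties of minimal degree. Int. Math. Res. Not. 2019, 33–54.

Burer, S., Monteiro, R. D. C., 2003. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. Math. Program. 95, 329–357.

Choi, M. D., Dai, Z. D., Lam, T. Y., Reznick, B., 1982. The Pythagoras number of some affine algebras and local algebras. J. Reine Angew. Math. 336, 45–82.

Dai, Z. D., Lam, T. Y., Peng, C. K., 1980. Levels in algebra and topology. Bull. Amer. Math. Soc. 3, 845–848.

Greuet, A., Guo, F., Safey El Din, M., Zhi, L., 2012. Global optimization of polynomials restricted to a smooth variety using sums of squares. J. Symbolic Comput. 47, 503–518.

Greuet, A., Safey El Din, M., 2014. Probabilistic algorithm for polynomial optimization over a real algebraic set. SIAM J. Optim. 24, 1313–1343.

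Guo, F., Safey El Din, M., Zhi, L., 2010. Global optimization of polynomials using generalized critical values and sums of squares. In: Proc. ISSAC 2010, 107–114.

Hà, H. V., Phạm, T. S., 2009. Solving polynomial optimization problems via the truncated tangency variety and sums of squares. J. Pure Appl. Algebra 213, 2167–2176.

Krichever, I. M., 1977. Methods of algebraic geometry in the theory of non-linear equations. Russian Math. Surveys 32 (6), 185–213.

Mahé, L., 1990. Level and Pythagoras number of some geometric rings. Math. Z. 204, 615–629.

Mai, N. H. A., 2022. Semi-algebraic description of the closure of the image of a semi-algebraic set under a polynomial. arXiv:2210.13933.

Mai, N. H. A., Magron, V., 2023. Sums of squares representations on singular loci. arXiv:2303.05081.

Nie, J., 2013. An exact Jacobian SDP relaxation for polynomial optimization. Math. Program. 137, 225–255.

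Nie, J., Demmel, J., Sturmfels, B., 2006. Minimizing polynomials via sum of squares over the gradient ideal. Math. Program. 106, 587–606.

Pataki, G., 1998. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. Math. Oper. Res. 23, 339–358.

Plaumann, D., 2010. Sums of squares on reducible real curves. Math. Z. 265, 777–797.

Scheiderer, C., 2000. Sums of squares of regular functions on real algebraic varieties. Trans. Amer. Math. Soc. 352, 1039–1069.

Scheiderer, C., 2003. Sums of squares on real algebraic curves. Math. Z. 245, 725–760.

Schweighofer, M., 2006. Global optimization of polynomials using gradient tentacles and sums of squares. SIAM J. Optim. 17, 920–942.

Serre, J.-P., 1988. Algebraic Groups and Class Fields. Springer.

Witt, E., 1934. Zerlegung reeller algebraischer Funktionen in Quadrate. Schiefkörper über reellem Funktionenkörper. J. Reine Angew. Math. 171, 4–11.
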